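# SignLangevin: A Dithered Sign-based Discretization for High-Dimensional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo (LMC) works with real-valued gradients and Gaussian increments. Low-precision variants keep the iterates on a grid and move each coordinate one step up or down, but the cost of doing so in high dimension has remained open. We show that, up to logarithms, it costs nothing in the dimension $d$ or the accuracy $\varepsilon$, provided that the grid is shifted at random. Our chain adds noise to the gradient before rounding it, as in stochastic sign-based compression, and uses the rounding error as the Langevin noise. For every smooth target satisfying a log-Sobolev inequality, it reaches Wasserstein error $\varepsilon$ in $\widetilde O(\sqrt d/\varepsilon)$ steps at fixed condition number. It uses $1+o(1)$ bits per coordinate per step and a grid of spacing $\widetilde\Theta(\sqrt\varepsilon\,d^{-1/4})$. Neither convexity nor a third derivative is assumed. The rate is tight for this chain. Without the random shift, every algorithm that queries the potential only on a grid needs spacing $O(\sqrt{\varepsilon/d})$.

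## 1 Introduction

We study the problem of drawing a sample from

$$\nu(dx)\propto e^{-f(x)}dx,\qquad x\in\mathbb R^d,\tag{1}$$

where $f$ is smooth and possibly non-convex. The standard method is LMC, $X_{k+1}=X_k-h\nabla f(X_k)+\mathcal N(0,2hI)$. For low-precision hardware, and for robustness to large gradients, several authors replace this update by a random step on a grid of spacing $\delta$ [2, 3, 4]. In the simplest version each coordinate moves by $\pm\delta$, where $\delta^2=2h$, with a probability that depends on its partial derivative. One bit per coordinate then describes the whole step.

**A counterexample for sampling on a fixed grid.** Let $\nu=\mathcal N(0,I)$ and $\delta\le1$. A typical sample lies at distance of order $\delta\sqrt d$ from $\delta\mathbb Z^d$. Every law on that grid therefore has $W_2$ error at least $c\delta\sqrt d$. A chain started from a deterministic point needs $\delta^2\lesssim\varepsilon^2/d$, and so spends order $d/\varepsilon^2$ steps per unit of Langevin time. LMC needs only order $\sqrt d/\varepsilon$ steps. Section 4 shows that post-processing the output does not remove the gap in $d$.

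This leaves a basic question: *how coarse can the grid be, and can a one-bit chain match LMC in high dimension?* We answer it with an idea from federated optimization. Tang, Wang and Chang [1] showed that noise added before a sign operation controls its bias, and that uniform noise removes the bias at the price of extra variance. In sampling, that variance can supply the required diffusion. We show that the noise has a second effect: it keeps the law of the chain regular between grid points.

**Main contributions.**

1. **A one-bit chain with the rate of LMC.** From a Gaussian starting point, SignLangevin has error $\widetilde O(\delta^2\sqrt d)$ at fixed condition number, in place of $\delta\sqrt d$. It needs only smoothness and a log-Sobolev inequality.
2. **A common analysis of sign-based samplers.** The same theorem covers chains that use exactly one bit, including a lattice random walk and a fixed-length Barker step, under a moment condition that we verify for a class of posteriors.
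3. **Lower bounds.** Our bound is tight in $d$, $\delta$ and $\varepsilon$ up to logarithms. No algorithm can attain it on a deterministic grid.

**Organization.** Section 2 introduces the rounding rules. Section 3 gives the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$, and $\gamma_s=\mathcal N(0,sI)$. The Fisher information is $I(p)=\mathbb E_p\|\nabla\log p\|^2$, and its relative version is $I(p\|q)=\mathbb E_p\|\nabla\log(p/q)\|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 1.1 Related works

**Low-precision and lattice samplers.** Zhang, Wilson and De Sa [2] introduced variance-corrected rounding for Langevin iterates stored on a grid. Their error bound scales as the square root of the spacing. Lattice random walks [3] and unadjusted Barker schemes [4] are known to have weak order one, with constants whose dependence on $d$ is not the subject of those analyses. Scaling limits are available for Metropolis-adjusted Barker proposals on product targets [5, 6]. Wasserstein bounds for general non-Gaussian increments appear in [7]. By the counterexample, no $W_2$ bound that allows a deterministic start on a grid can be better than $\delta\sqrt d$. We know of no earlier bound that passes this barrier.

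**Full-precision samplers.** Under a log-Sobolev inequality with condition number $\kappa$, Vempala and Wibisono [8] bound the cost of LMC by $\widetilde O(\kappa^2d/\varepsilon^2)$. Sharper bounds under additional smoothness are in [9, 10]. Pedrotti and Whalley [11] recently obtained order $\kappa\sqrt d/\varepsilon$ for strongly convex $f$ without it. With exact queries and unrestricted computation, $d^{o(1)}$ queries suffice for well-conditioned log-concave targets [12]. We do not improve that unrestricted query complexity.

**Techniques.** Triangular dither is classical in signal processing [13]. We also use the interpolation method of [8], Fisher-information control of the iterates in the spirit of [9], the zero-bias identity [14], simultaneous heat flows [15], and the Kim–Milman flow [16]. The new steps are a regularity bound for chains on a shifted grid and an entropy estimate that couples all smoothing scales.

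## 2 Sign operator as a source of Langevin noise

**Key observation.** Let $U$ be uniform on $[-1,1]$. As in [1], $\operatorname{Sign}(\theta+U)$ has mean $\theta$ when $|\theta|\le1$. Its variance is $1-\theta^2$. Set $\theta=\delta\,\partial_jf(x)/2$. Then the step $-\delta\operatorname{Sign}(\theta+U)$ has mean $-h\,\partial_jf(x)$ and variance close to $2h$, where $h=\delta^2/2$. So the noisy sign method of [1], with noise scale $2/\delta$, imitates LMC. A second uniform variable makes both moments exact for every $\theta$.

**Definition 1 (Rounding rules).** A rule assigns to each $\theta\in\mathbb R$ a random odd integer $\omega$, with law $Q_\theta$, mean $\mu(\theta)$ and variance $v(\theta)$. We consider four rules.

- The *triangular rule* returns the odd integer nearest to $\theta+U+U'$, where $U,U'$ are independent and uniform on $[-1,1]$. It equals $\operatorname{Sign}(\theta+U+U')$ unless $|\theta+U+U'|\ge2$.
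- The *Gaussian sign rule* returns $\operatorname{Sign}(\theta+\xi)$ with $\xi\sim\mathcal N(0,2/\pi)$.
- The *logistic sign rule* returns $\operatorname{Sign}(\theta+\xi)$, where $\xi$ has density $1/(2\cosh^2t)$.
- The *uniform sign rule* returns $\operatorname{Sign}(\bar\theta+U)$, where $\bar\theta$ is $\theta$ clipped to $[-\frac12,\frac12]$.

**Lemma 1.** *The following hold with $b=0$ for the triangular rule and $b=1$ for the sign rules.*

- *B.1. $Q_0$ is uniform on $\{\pm1\}$. Each $\theta\mapsto\sqrt{Q_\theta(n)}$ is Lipschitz and piecewise $C^1$, and $\sum_n(\partial_\theta\sqrt{Q_\theta(n)})^2\le1$.*
- *B.2. $|\omega-\mu(\theta)|\le3$, $v(\theta)\le1$, and $0\le\theta\mu(\theta)\le\theta^2$.*
- *B.3. $|\mu(\theta)-\theta|\le b|\theta|^3$ and $|v(\theta)-1|\le b\theta^2$.*

*Consequently,*

$$|\mu'|\le2,\qquad \mathrm{TV}(Q_\theta,Q_0)\le|\theta|,\qquad \mathbb E\big[\omega^2\mathbf 1_{|\omega|\ne1}\big]\le16\theta^2.\tag{2}$$

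**Remark 1.** The logistic rule gives the Barker step of fixed length [6], without a Metropolis correction. The uniform rule gives a clipped binary lattice random walk [3]. Property B.1 says that the output depends smoothly on the input in a statistical sense. It fails for the noiseless sign.

## 3 SignLangevin Algorithm

> **Algorithm 1: SignLangevin**
>
> **Require:** point $x_0$, spacing $\delta$, number of steps $N$, rule $Q$.
> 1. Draw $X_0\sim\mathcal N(x_0,I)$.
> 2. For $k=0,\dots,N-1$: draw $\omega_k(j)\sim Q_{\delta\partial_jf(X_k)/2}$ independently for $j=1,\dots,d$, and set $X_{k+1}=X_k-\delta\omega_k$.
> 3. Return $X_N$.

All iterates lie on the single shifted grid $X_0+\delta\mathbb Z^d$. After initialization, only an integer vector changes. We denote the law of $X_k$ by $p_k$.

**Assumption 1.**

- A.1. $f\in C^2(\mathbb R^d)$ and $\|\nabla^2f\|\le1$.
- A.2. For some $\kappa\ge1$, $\mathrm{KL}(p\|\nu)\le\frac\kappa2I(p\|\nu)$ for all densities $p$.

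The constant in A.1 fixes the unit of length. A.2 holds when $\nabla^2f\succeq I/\kappa$, and also for many non-convex potentials. Since $\int e^{-f}\ge(2\pi)^{d/2}e^{-f(x)}$ for every $x$, the infimum $f^*$ of $f$ is finite. Put $F_0=f(x_0)-f^*+d$.

**Theorem 1.** *Suppose Assumption 1 holds and $\delta\le c$. For any rule in Definition 1, let $T=N\delta^2/2$ and*

$$M^2=F_0+dT+b\max_{k<N}\mathbb E\|\nabla f(X_k)\|_6^6 .$$

*Then*

$$\frac1\kappa W_2^2(p_N,\nu)\le\underbrace{C\kappa F_0\,e^{-T/(4\kappa)}}_{\text{(a) Mixing term}}+\underbrace{C\kappa\,\delta^4M^2\log^2(1/\delta)}_{\text{(b) Discretization term}}.\tag{3}$$

**Why is the bound below the grid size?** Conditionally on $X_0$, the output is at $W_2$ distance at least of order $\delta\sqrt d$ from a standard Gaussian target. The theorem concerns the average over $X_0$. We prove that one step increases the Fisher information of this average by at most $C\delta^2d$. The law thus stays regular, although no step ever leaves the grid.

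### 3.1 Case 1: the triangular rule

Here $b=0$, and no further assumption is needed.

**Corollary 1.** *Suppose Assumption 1 holds and $F_0=O(d)$. For $\varepsilon\in(0,1)$, let $L=\log(3\kappa d/\varepsilon)$. With suitable choices*

$$\delta^2\asymp\frac{\varepsilon}{\kappa\sqrt d\,L^{3/2}},\qquad N\asymp\frac{\kappa^2\sqrt d\,L^{5/2}}{\varepsilon},$$

*the triangular rule gives $W_2(p_N,\nu)\le\varepsilon\sqrt\kappa$. Each step can be encoded with $d+O(\sqrt d\log 2d)$ bits in expectation.*

**Relationship to [2].** Both methods correct the variance of rounding. The random shift and Theorem 1 improve the dependence on the spacing from $\delta^{1/2}$ to $\delta^2$, up to logarithms, and remove the need for convexity. We assume exact gradients, whereas [2] also treats minibatch gradients.

### 3.2 Case 2: the sign rules

These rules use exactly one bit per coordinate. They cannot follow a large partial derivative, which is why a sixth moment enters $M$. The next assumption controls it. It covers a Gaussian prior combined with a log-likelihood whose partial derivatives are bounded.

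**Assumption 2.** For some $\alpha\in(0,1]$ and $G\ge0$, $|\partial_jf(x)-\alpha x(j)|\le G$ for all $x$ and $j$.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $x_0=0$ and $\delta\le c$. For each sign rule, (3) holds with $M^2\le F_0+dT+Cd(1+G)^6$. If $F_0=O(d)$ and $G=O(1)$, the accuracy and step count of Corollary 1 are attained with exactly $d$ bits per step.*

### 3.3 Comparison of Case 1 and Case 2

The table suppresses $\kappa$ and logarithms.

| Chain | Steps | Bits per coordinate | Assumption beyond smoothness |
|---|---|---|---|
| LMC [8] | $d/\varepsilon^2$ | real-valued | log-Sobolev |
| LMC [11] | $\sqrt d/\varepsilon$ | real-valued | strong convexity |
| Case 1 | $\sqrt d/\varepsilon$ | $1+o(1)$ | log-Sobolev |
| Case 2 | $\sqrt d/\varepsilon$ | $1$ | log-Sobolev and Assumption 2 |

## 4 Lower bounds

**Theorem 2.** *Let $d\ge2$ and $\delta\le1$.*

*(a) Fix a coset of $\delta\mathbb Z^d$. Consider any randomized algorithm that queries $f$ and $\nabla f$ only on this coset, as often as it likes, and outputs any point of $\mathbb R^d$. For some $f$ with $\frac14I\preceq\nabla^2f\preceq I$, its $W_2$ error is at least $c\min\{1,\delta^2d\}$.*

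*(b) There is a Gaussian target with $\kappa=2$ for which Algorithm 1, with the triangular rule and $x_0=0$, satisfies $W_2(p_N,\nu)\ge c\sqrt d\max\{\delta^2,1/N\}$ for every $N\ge1$.*

Part (a) shows that a fixed grid hides part of the potential itself. Small error $\varepsilon$ forces $\delta\lesssim\sqrt{\varepsilon/d}$, while one random shift permits $\delta\approx\sqrt\varepsilon\,d^{-1/4}$. Part (b) shows that Corollary 1 is tight up to logarithms when $\kappa$ is constant.

## 5 Conclusion

Noise added before rounding supplies the drift and diffusion of LMC, and it preserves the regularity of a random initial point. These properties let a chain with about one bit per coordinate attain the $\sqrt d/\varepsilon$ rate, on a grid that would be too coarse if it were fixed in advance. We have not determined the best dependence on $\kappa$, and our guarantee is in Wasserstein distance rather than total variation. Minibatch gradients are a natural next case.

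## Appendix

### A Standard facts

Let $\nu_s=\nu*\gamma_s$ and $e^{-f_s}=e^{-f}*\gamma_s$, with $0<s\le\frac12$.

**F.1.** We have $\|\nabla^2f_s\|\le2$ and $\|\nabla f_s\|^2\le4(f-f^*)+2sd$.

Indeed, $\nabla^2f_s(y)=I/s-\Sigma/s^2$, where $\Sigma$ is the covariance of the density proportional to $e^{-f(x)-\|x-y\|^2/(2s)}$. The Cramér–Rao and Brascamp–Lieb inequalities give $\frac s{1+s}I\preceq\Sigma\preceq\frac s{1-s}I$, which proves the first bound. The second follows from $\|\nabla f_s\|^2\le4(f_s-\inf f_s)$ and $f^*\le f_s\le f+sd/2$.

**F.2.** Log-Sobolev constants are subadditive under convolution [17], so $\nu_s$ has constant at most $2\kappa$. Together with Talagrand's inequality [18], this gives $\mathrm{KL}(q\|\nu_s)\le\kappa I(q\|\nu_s)$ and $W_2^2(q,\nu_s)\le4\kappa\,\mathrm{KL}(q\|\nu_s)$.

**F.3.** De Bruijn's identity states that $\partial_s\mathrm{KL}(p*\gamma_s\|\nu_s)=-\frac12I(p*\gamma_s\|\nu_s)$.

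**F.4.** The initial divergence $K_0=\mathrm{KL}(p_0\|\nu)$ is at most $\kappa F_0$.

Indeed, A.2 implies $\operatorname{Cov}(\nu)\preceq\kappa I$, so the entropy of $\nu$ exceeds that of $p_0$ by at most $\frac d2\log\kappa$. Hence $K_0\le\mathbb Ef(X_0)-f^*+\frac d2\log\kappa\le\kappa F_0$.

### B Proofs

#### B.1 Proof of Lemma 1

The triangular rule commutes with shifts by $2$, so take $\theta=2t$ with $t\in[0,1]$. The values $-1,1,3$ have probabilities

$$\tfrac12(1-t)^2,\qquad \tfrac12+t-t^2,\qquad \tfrac12t^2.$$

Thus $\mu=\theta$, $v=1$ and $|\omega-\theta|\le3$. The Fisher information in $t$ is $4+(1-2t)^2/(\frac12+t-t^2)\le6$, so the sum in B.1 is at most $3/8$.

For the three sign rules, $\mu(\theta)$ equals $\int_0^\theta e^{-\pi t^2/4}dt$, $\tanh\theta$ and $\bar\theta$, and $v=1-\mu^2$. These formulas give B.2 and B.3. The Fisher information $\mu'^2/(1-\mu^2)$ is at most $\pi/2$, $1$ and $4/3$, respectively; the first bound is data processing from $\theta+\xi$. This gives B.1.

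Finally, $\mu'=\sum_n(n-\mu)\partial_\theta Q_\theta(n)$, so Cauchy–Schwarz gives $|\mu'|\le2$. By B.1, $\|\sqrt{Q_\theta}-\sqrt{Q_0}\|_2\le|\theta|$. This bounds the total variation distance and gives $\mathbb P(|\omega|\ne1)\le\min\{1,\theta^2\}$. Since $|\omega|\le3+|\theta|$, (2) follows. ∎

#### B.2 Proof of Theorem 1

Let $h=\delta^2/2$. Fix $k<N$ and write $X=X_k$, $p=p_k$, $\omega=\omega_k$, and

$$g=\nabla f(X),\qquad \theta=\delta g/2,\qquad m=-\delta\mu(\theta),\qquad \zeta=-\delta(\omega-\mu(\theta)).$$

Here $\mu$ acts coordinatewise, and the subscripts $j,l$ will denote coordinates. For $t=(k+\tau)h$ with $\tau\in(0,1]$, define

$$X^t=X+\tau m+\sqrt\tau\,\zeta,\qquad Y=X^t+Z,$$

where $Z\sim\gamma_s$ is independent of everything else. The path $X^t$ is continuous and passes through the iterates. The variable $Z$ is used only in the analysis. Let $q=q_{t,s}$ be the density of $Y$, and put

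$$K(t,s)=\mathrm{KL}(q_{t,s}\|\nu_s),\qquad I(t,s)=I(q_{t,s}\|\nu_s).$$

The iterates are sub-Gaussian, $\log q$ grows at most quadratically, and $\nabla\log q$ grows at most linearly. This justifies differentiating $K$ and integrating by parts below.

The proof rests on four lemmas.

**Lemma 2.** *For $k\le N$, $I(p_k)\le CM^2$ and $\mathbb E\|\nabla f(X_k)\|^2\le2M^2$. For $0<s\le\frac12$, $I(t,s)\le CM^2(1+\delta^2/s)$.*

**Lemma 3.** *For $\delta^2\le s\le\frac12$,*

$$\Big\|\frac{\mathbb E[\zeta\mid Y]}{2h\sqrt\tau}+\nabla\log q(Y)\Big\|_{L^2}\le\frac{C\delta^2M}{s}.$$

**Lemma 4.** *For $\delta^2\le s\le\frac12$,*

$$\big\|\mathbb E[\nabla f(X^t)-\nabla f(X)\mid Y]\big\|_{L^2}\le\frac{C\delta^2M}{\sqrt s}.$$

**Lemma 5.** *For $0<s\le\frac12$,*

$$\big\|\mathbb E[\nabla f(X^t)\mid Y]-\nabla f_s(Y)\big\|_{L^2}\le2\int_0^s\sqrt{I(t,r)}\,dr.$$

**Step 1: entropy dissipation.** Let $s_0\le\frac12$ be an absolute constant to be chosen, and assume $\delta^2\le s_0$. Until that choice, no constant depends on $s_0$. Define

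$$A(t)=\int_0^{s_0}\sqrt{I(t,r)}\,dr,\qquad H(t)=K(t,s_0).$$

Inside a step, with $s$ fixed,

$$\partial_tq=-\operatorname{div}\Big(q\,\mathbb E\Big[\frac mh+\frac{\zeta}{2h\sqrt\tau}\,\Big|\,Y=\cdot\Big]\Big)=\operatorname{div}\Big(q\nabla\log\frac q{\nu_s}\Big)-\operatorname{div}(qe).$$

The field $e$ is the signed sum of the three quantities in Lemmas 3–5 and $\mathbb E[m/h+g\mid Y]$. By B.3, $|m_j/h+g_j|\le b\delta^2|g_j|^3$. Hence $\|e(Y)\|_{L^2}\le C\delta^2M/s+2A(t)$ for $\delta^2\le s\le s_0$. Young's inequality gives

$$\partial_tK(t,s)\le-\tfrac34I(t,s)+C\delta^4M^2/s^2+CA(t)^2.\tag{4}$$

**Step 2: comparison of scales.** Fix $a\in[\delta^2,s_0]$ and let $r_a=s_0-a$. Integrate (4) along a line on which $s$ decreases at unit speed. By F.3, the motion in $s$ contributes $I/2$, which the dissipation absorbs. Therefore

$$K(t,a)\le H(t-r_a)+\frac{C\delta^4M^2}{a}+C\int_{t-r_a}^tA^2.\tag{5}$$

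At negative times we set $H=K_0$ and $A=0$. This covers $t<r_a$, because $K(0,s)\le K_0$.

Let $\mathcal S$ consist of the numbers $2^{-i}s_0\ge\delta^2$ with $i\ge1$, and let $L_\delta=\log(e/\delta)$. Then $|\mathcal S|\le CL_\delta$ and $\sum_{a\in\mathcal S}\sqrt a\le C\sqrt{s_0}$. Use Lemma 2 below the smallest scale, and use Cauchy–Schwarz and F.3 on each interval $[a,2a]$. This yields

$$A(t)\le C\delta^2M+\sum_{a\in\mathcal S}\sqrt{2a\,\big(K(t,a)-H(t)\big)}.\tag{6}$$

**Step 3: closing the estimates.** Set $\lambda=1/(4\kappa)$ and

$$\langle\psi\rangle=\int_0^Te^{-\lambda(T-t)}\psi(t)\,dt,\qquad \Gamma=\lambda\langle H\rangle+\langle A^2\rangle+K_0e^{-\lambda T}.$$

The quantity $\Gamma$ is finite by Lemma 2 and F.2. A change of variables gives

$$\langle H(\cdot-r_a)\rangle\le e^{\lambda r_a}\big(\langle H\rangle+r_aK_0e^{-\lambda T}\big),\qquad \Big\langle\int_{\cdot-r_a}^{\cdot}A^2\Big\rangle\le r_ae^{\lambda r_a}\langle A^2\rangle .$$

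Thus (5) implies $\langle K(\cdot,a)-H\rangle\le Cs_0\Gamma+C\kappa\delta^4M^2/a$. Minkowski's inequality in (6) now gives

$$\langle A^2\rangle\le C\kappa\delta^4M^2L_\delta^2+Cs_0^2\Gamma.\tag{7}$$

At $s=s_0$, F.2 gives $\frac34I\ge2\lambda H$. Multiplying (4) by $e^{-\lambda(T-t)}$ and integrating, we obtain

$$H(T)+\lambda\langle H\rangle\le K_0e^{-\lambda T}+C\kappa\delta^4M^2/s_0^2+C\langle A^2\rangle.\tag{8}$$

Together, (7) and (8) imply

$$H(T)+\Gamma\le2K_0e^{-\lambda T}+C\kappa\delta^4M^2(L_\delta^2+s_0^{-2})+C_1s_0^2\Gamma .$$

Choose $s_0$ so that $C_1s_0^2\le\frac12$. Then

$$H(T)+\Gamma\le C\mathcal E,\qquad\text{where}\quad \mathcal E=K_0e^{-\lambda T}+\kappa\delta^4M^2L_\delta^2 .$$

The same argument applies at every earlier terminal time, with the same $M$. In particular $H(T-r_a)\le C\mathcal E$; if $T<r_a$ this holds by our convention. Hence (5) gives $K(T,a)\le C(\mathcal E+\delta^4M^2/a)$, and (6) gives $A(T)\le C\sqrt{\mathcal E}$.

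**Step 4: removing the smoothing.** Let $\Phi_r$ be the flow of the field $\frac12\nabla f_r$, with $\Phi_0=\mathrm{id}$. It transports $\nu$ to $\nu_r$, and $\Phi_r^{-1}$ is $e^r$-Lipschitz by F.1. The curve $r\mapsto q_{T,r}$ has velocity field $-\frac12\nabla\log q_{T,r}$. Its image under $\Phi_r^{-1}$ therefore has $W_2$ speed at most $\frac12e^r\sqrt{I(T,r)}$. This image starts at $p_N$, so

$$W_2(p_N,\nu)\le e^{s_0}\Big(\tfrac12A(T)+W_2(q_{T,s_0},\nu_{s_0})\Big)\le C\sqrt{\kappa\mathcal E},$$

by F.2. Inserting F.4 proves (3). ∎

**Proof of Lemma 2.** By B.2, $\langle g,m\rangle\le-\|m\|^2$ and $\mathbb E[\|\zeta\|^2\mid X]\le2hd$. Smoothness then gives $\mathbb Ef(X^t)\le\mathbb Ef(X)+\tau hd$. Hence $\mathbb Ef(X^t)-f^*\le F_0+dT$. The gradient bound follows from $\|\nabla f\|^2\le2(f-f^*)$. By F.1 we also have $\mathbb E\|\nabla f_s(Y)\|^2\le CM^2$.

The joint density of $(X,\omega)$ is $P(x,n)=p(x)\prod_jQ_{\theta_j(x)}(n_j)$. Its score in $x$ is

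$$S+\sum_j\nabla\theta_j\;\partial_\theta\log Q_{\theta_j}(\omega_j),\qquad\text{where}\quad S=\nabla\log p(X).$$

Given $X$, the summands are independent and centered, and $\|\nabla\theta_j\|\le\delta/2$. By B.1, the second moment of the score is at most $I(p)+\delta^2d$. Since $p_{k+1}(x)=\sum_nP(x+\delta n,n)$, Cauchy–Schwarz gives

$$I(p_{k+1})\le I(p_k)+\delta^2d.$$

As $I(p_0)=d$, we obtain $I(p_k)\le d+2dT$. Derivatives here are weak derivatives, and the same computation shows inductively that $\sqrt{p_k}\in H^1$.

Put $\eta=\sqrt\tau\,\delta$ and $\eta'=(\tau-\sqrt\tau)\delta$, so that

$$Y=X-\eta\omega-\eta'\mu(\theta)+Z.\tag{9}$$

Given $X$, the coordinates of $Y-X$ are independent, with densities $\rho(\cdot\,;\theta_j)$. Let $\ell_j=\partial_\theta\log\rho(Y_j-X_j;\theta_j)$. These scores are conditionally independent and centered. Revealing $\omega_j$ can only increase Fisher information, so B.1 and (2) give

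$$\mathbb E[\ell_j^2\mid X]\le C(1+\delta^2/s).\tag{10}$$

Differentiating $q(y)=\int p(y-w)\prod_j\rho(w_j;\theta_j(y-w))\,dw$ gives

$$\nabla\log q(Y)=\mathbb E\Big[S+\sum_j\ell_j\nabla\theta_j\,\Big|\,Y\Big].$$

Thus $I(q)\le CM^2(1+\delta^2/s)$. Finally, $I(t,s)\le2I(q)+2\mathbb E\|\nabla f_s(Y)\|^2$. ∎

**Proof of Lemma 3.** Let $\varphi$ be the density of $\mathcal N(0,s)$. For a scalar input $\theta$, let $\chi=\mu(\theta)-\omega$, so that $\mathbb E_\theta\chi=0$ and $|\chi|\le3$. Put

$$u_j=y_j-x_j-\tau m_j(x),\qquad \rho_j=\mathbb E_{\theta_j}\varphi(u_j-\eta\chi),\qquad V_j=e^{9|u_j|/\sqrt s}.$$

Since $\delta\le\sqrt s$, the formula for $\varphi$ gives

$$|\varphi^{(i)}(u_j+w)|\le Cs^{-i/2}V_j\rho_j\qquad(i\le3,\ |w|\le3\delta).\tag{11}$$

Evaluated at $(X,Y)$, we have $|u_j|\le3\delta+|Z_j|$. Therefore $\mathbb E[V_j^2\mid X]\le C$.

Multiplied by $q(y)$, the $j$-th coordinate of the quantity in the lemma equals

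$$\int p(x)R_{\theta_j}(u_j)\prod_{l\ne j}\rho_l\,dx,\qquad R_\theta(u)=\mathbb E_\theta\Big[\frac\chi\eta\varphi(u-\eta\chi)+\varphi'(u-\eta\chi)\Big].$$

We split $R_\theta$ into $R_\theta-R_0$ and $R_0$.

For the first part, write $R_\theta(u)=\mathbb E_\theta J_u(\chi)+(1-v(\theta))\varphi'(u)$, where

$$J_u(\chi)=\frac\chi\eta\big[\varphi(u-\eta\chi)-\varphi(u)+\eta\chi\varphi'(u)\big]+\varphi'(u-\eta\chi)-\varphi'(u).$$

By Taylor's theorem, $J_u$ is Lipschitz on $[-3,3]$ with constant $C\delta\max_{|w|\le3\delta}|\varphi''(u+w)|$. By (2) and $|\mu(\theta)|\le|\theta|$, the laws of $\chi$ at $\theta$ and at $0$ have a coupling with expected distance at most $C|\theta|$. Now (11) and B.3 give

$$|R_{\theta_j}(u_j)-R_0(u_j)|\le C\Big(\frac{\delta^2|g_j|}s+\frac{b\delta^2g_j^2}{\sqrt s}\Big)V_j\rho_j.\tag{12}$$

For the second part, $\chi$ is uniform on $\{\pm1\}$, and the zero-bias identity reads $\mathbb E_0[\chi\varphi(u-\eta\chi)]/\eta=-\mathbb E\varphi'(u-\eta U)$. Thus $R_0=\Lambda'$, where

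$$\Lambda(u)=\mathbb E_0\varphi(u-\eta\chi)-\mathbb E\varphi(u-\eta U).$$

Both $\chi$ and $U$ are centered. Hence $|\Lambda(u_j)|\le C\delta^2V_j\rho_j/s$ and $|\Lambda'(u_j)|\le C\delta^2V_j\rho_j/s^{3/2}$.

We now move one derivative onto $p$. Since $\partial_{x_j}u_j=-1-\tau\partial_jm_j$, integration by parts gives

$$\int p\,\Lambda'(u_j)\prod_{l\ne j}\rho_l\,dx=\int p\Big[\Lambda(u_j)\Big(S_j+\sum_{l\ne j}\ell_l\,\partial_j\theta_l\Big)-\tau(\partial_jm_j)\Lambda'(u_j)\Big]\prod_{l\ne j}\rho_l\,dx.$$

Here $|\partial_jm_j|\le\delta^2$. Together with (12), this shows that the $j$-th coordinate in the lemma is $\mathbb E[\Xi_j\mid Y]$ for a variable satisfying

$$|\Xi_j|\le CV_j\Big[\frac{\delta^2}s\Big(1+|g_j|+|S_j|+\Big|\sum_{l\ne j}\ell_l\,\partial_j\theta_l\Big|\Big)+\frac{b\delta^2g_j^2}{\sqrt s}\Big].$$

Given $X$, the sum over $l\ne j$ is independent of $V_j$. By (10) and A.1, its conditional second moment is at most $C\delta^2$. Square, sum over $j$, and use Lemma 2 and $g_j^4\le g_j^2+g_j^6$. The result is $\sum_j\mathbb E\Xi_j^2\le C\delta^4M^2/s^2$. ∎

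**Proof of Lemma 4.** By (9), $\|X^t-(X-\eta\omega)\|_{L^2}\le C\delta^2M$. Moreover,

$$\nabla f(X-\eta\omega)-\nabla f(X)=-\int_0^\eta\nabla^2f(X-\beta\omega)\,\omega\,d\beta .$$

Condition on $(X-\beta\omega,Y)$ inside the integral. By A.1, it suffices to prove that, for each $\beta\in[0,\eta]$,

$$\big\|\mathbb E[\omega\mid X-\beta\omega,Y]\big\|_{L^2}^2\le C\delta^2M^2/s.\tag{13}$$

Fix $j$ and condition on the larger collection $\mathcal R=(X-\beta\omega,(\omega_l)_{l\ne j},Y)$. By (2), the part $\omega_j\mathbf 1_{|\omega_j|\ne1}$ has second moment at most $16\mathbb E\theta_j^2$. Let $P^\pm$ be the sub-probability densities of $\mathcal R$ on the events $\omega_j=\pm1$. With integrals including the sum over the discrete coordinates,

$$\mathbb E\big(\mathbb E[\omega_j\mathbf 1_{|\omega_j|=1}\mid\mathcal R]\big)^2\le\int\frac{(P^+-P^-)^2}{P^++P^-}\le2\big\|\sqrt{P^+}-\sqrt{P^-}\big\|_2^2 .$$

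We connect these two densities by a path. For $u\in[-1,1]$, complete the integers $(n_l)_{l\ne j}$ to a vector $n$ by setting $n_j=u$. With $x=z+\beta n$, define

$$P_u(z,n_{-j},y)=\tfrac12\,p(x)\prod_{l\ne j}Q_{\theta_l(x)}(n_l)\;\gamma_s\big(y-x+\eta n+\eta'\mu(\theta(x))\big).$$

The density $P^\pm$ is $P_{\pm1}$ with the factor $\frac12$ replaced by $Q_{\theta_j(x)}(\pm1)$. By B.1, $\|\sqrt{P^\pm}-\sqrt{P_{\pm1}}\|_2^2\le\mathbb E\theta_j^2$.

As $u$ varies, $x_j$ moves at speed $\beta\le\delta$. The vector $\theta(x)$ moves at speed at most $\delta^2$, and the argument of $\gamma_s$ at speed at most $C\delta$. The scores of the factors $Q_{\theta_l}$ are conditionally independent and centered. The three groups of factors therefore give

$$\big\|\partial_u\sqrt{P_u}\big\|_2^2\le C\big(\delta^2\mathbb ES_j^2+\delta^4+\delta^2/s\big).$$

Integrating along the path, the contribution of coordinate $j$ to (13) is at most $C\delta^2(\mathbb Eg_j^2+\mathbb ES_j^2+1/s)$. Summing over $j$ and using Lemma 2 proves (13). ∎

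**Proof of Lemma 5.** Let $Y_r=X^t+B_r$, where $B$ is an independent Brownian motion, and write $q_r=q_{t,r}$. Define the vector field

$$w_r=q_r\big(\mathbb E[\nabla f(X^t)\mid Y_r=\cdot]-\nabla f_r\big).$$

It tends weakly to zero as $r\downarrow0$. Both $q_r$ and $q_r\mathbb E[\nabla f(X^t)\mid Y_r=\cdot]$ solve the heat equation. Since $\partial_rf_r=\frac12(\Delta f_r-\|\nabla f_r\|^2)$, the product rule gives

$$(\partial_r-\tfrac12\Delta)w_r=q_r\,\nabla^2f_r\,\nabla\log(q_r/\nu_r).$$

Duhamel's formula, divided by $q_s$, becomes

$$\mathbb E[\nabla f(X^t)\mid Y_s]-\nabla f_s(Y_s)=\int_0^s\mathbb E\Big[\nabla^2f_r(Y_r)\,\nabla\log\frac{q_r}{\nu_r}(Y_r)\,\Big|\,Y_s\Big]dr .$$

The integral converges by Lemma 2. Taking $L^2$ norms and using F.1 finishes the proof. ∎

#### B.3 Proof of Corollaries 1 and 2

For Corollary 1, take $T$ to be a sufficiently large multiple of $\kappa L$. The mixing term is then at most $\varepsilon^2/2$, and $M^2=O(\kappa dL)$. Taking $\delta^4$ to be a sufficiently small multiple of $\varepsilon^2/(\kappa^2dL^3)$ bounds the other term by $\varepsilon^2/2$. The number of steps is $N=2T/\delta^2$.

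To encode a step, send its $d$ signs. For each coordinate with $|\omega_j|\ne1$, also send its index and its magnitude in unary. By (2) and Lemma 2,

$$\sum_j\mathbb E\big[\omega_j^2\mathbf 1_{|\omega_j|\ne1}\big]\le8\delta^2M^2=O(\sqrt d),$$

which gives the stated length.

For Corollary 2, it suffices to show $\mathbb E|\partial_jf(X_k)|^6\le C(1+G)^6$. Assume $\delta\le1/8$. Each sign rule has an odd mean function with $\mu(\theta)\ge\min\{\theta,1\}/2$ for $\theta\ge0$. Put $a=\sqrt\alpha$, $R=(G+16a)/\alpha$ and $x=X_k(j)$. Then

$$\mathbb E[\cosh(aX_{k+1}(j))\mid X_k]=\cosh(ax)\big[\cosh(a\delta)-\mu(\theta_j)\tanh(ax)\sinh(a\delta)\big].$$

If $|x|\ge R$, then $\mu(\theta_j)\operatorname{Sign}(x)\ge4a\delta$ and $|\tanh(ax)|\ge\frac12$. The bracket is then at most $1-\alpha\delta^2$. If $|x|<R$, then $\mu(\theta_j)\operatorname{Sign}(x)\ge-\delta G/2$, and the bracket is at most $1+\alpha\delta^2+a\delta^2G$. In both cases the conditional expectation is at most

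$$(1-\alpha\delta^2)\cosh(ax)+\alpha\delta^2(2+G/a)\cosh(aR).$$

Since $\mathbb E\cosh(aX_0(j))\le2$, induction gives $\mathbb E\cosh(aX_k(j))\le(2+G/a)\cosh(aR)$ for all $k$. Integrating the resulting exponential tail yields

$$\big(\mathbb E|\alpha X_k(j)|^6\big)^{1/6}\le\alpha R+a\log(4+2G/a)+Ca\le C(1+G).$$

Assumption 2 completes the proof. ∎

#### B.4 Proof of Theorem 2

**Part (a).** By translation, assume the coset is $\delta\mathbb Z^d$. Let $n=\min\{d-1,\lfloor\delta^{-2}\rfloor\}$, so that $\frac12\min\{1,\delta^2d\}\le n\delta^2\le1$. Define

$$\Psi(x)=\delta^2\sum_{j=2}^{n+1}\sin^2(\pi x_j/\delta),\qquad V(x)=\frac{\Psi(x)\sin x_1}{112},\qquad f_\pm(x)=\frac{\|x\|^2}4\mp V(x).$$

We have $0\le\Psi\le1$, $\|\nabla\Psi\|\le\pi$ and $\|\nabla^2\Psi\|\le2\pi^2$. Hence $\|\nabla^2V\|\le(2\pi^2+2\pi+1)/112\le\frac14$, and both potentials have the required curvature. On the grid, $V$ and $\nabla V$ vanish. The algorithm therefore has the same output law for $f_+$ and $f_-$.

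Let $\nu_\pm\propto e^{-f_\pm}$, and let $\mathbb E$ denote expectation under $\mathcal N(0,2I)$. Both $\mathbb E\sin^2x_1$ and $\mathbb E\sin^2(\pi x_j/\delta)$ exceed $1/3$. Reflection in $x_1$ gives

$$\int\sin x_1\,d\nu_+=-\int\sin x_1\,d\nu_-=\frac{\mathbb E[\sin x_1\sinh V]}{\mathbb Ee^V}\ge\frac{\mathbb E\Psi\cdot\mathbb E\sin^2x_1}{224}\ge cn\delta^2 .$$

Since $\sin x_1$ is $1$-Lipschitz, $W_2(\nu_+,\nu_-)\ge cn\delta^2$. The triangle inequality proves the claim.

**Part (b).** Take $f(x)=\frac12\sum_ja_jx_j^2$, with $a_j=1$ on $\lfloor d/2\rfloor$ coordinates and $a_j=\frac12$ on the rest. The triangular rule has exact mean and variance. Each coordinate therefore remains centered, and its variance satisfies

$$v_{k+1,j}=(1-a_jh)^2v_{k,j}+2h,\qquad v_{0,j}=1 .$$

Applying the triangle inequality in $L^2$ to each coordinate of a coupling gives

$$W_2^2(p_N,\nu)\ge\sum_j\big(\sqrt{v_{N,j}}-a_j^{-1/2}\big)^2 .$$

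If $Nh<\frac14$, the coordinates with $a_j=\frac12$ have variance at most $\frac32$, against a target value of $2$. The error is then at least $c\sqrt d$.

If $Nh\ge\frac14$, the coordinates with $a_j=1$ satisfy

$$v_{N,j}-1=\frac h{2-h}\big(1-(1-h)^{2N}\big)\ge ch .$$

The error is then at least $ch\sqrt d$, and $h=\delta^2/2\ge1/(4N)$. Both cases give the stated bound. ∎
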